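# Minimax Inference in Dense High-Dimensional Linear Models with Non-Gaussian Markov Tree Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A coefficient of a dense linear model can be estimated at the root-$n$ rate when the corresponding row of the precision matrix is sufficiently sparse. For Gaussian covariates, this sparsity is equivalent to sparse conditional dependence. We determine what sparse conditional dependence gives without Gaussianity.

The covariates are centered, jointly sub-Gaussian, and Markov on a known tree of maximum degree $b+1\ge 3$. Neighbors have maximal correlation at most $\rho=b^{-r}$, and the response is sub-Gaussian with bounded variance. No smoothness of the covariate law is assumed, and the dimension is unrestricted. For $r>1/2$, with $n$ labeled and $N$ unlabeled observations, the minimax rate for one coefficient is, up to constants,
$$n^{-1/2}+n^{\frac1{4r}-\frac12}(n+N)^{\frac1{4r+1}-\frac12}.$$
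For $r<1/2$, that is, beyond the Kesten–Stigum threshold $b\rho^2=1$, uniformly consistent estimation is impossible whatever $N$ is. Without unlabeled data, the root-$n$ rate is attainable if and only if $r\ge(3+\sqrt{17})/8$. The optimal estimator adjusts for learned linear summaries of distant subtrees. It reaches the root-$n$ rate at values of $r$ where every working regression on at most $n$ covariates can have a bias of larger order.

## 1. Introduction

In genetic studies, a trait may depend weakly on a very large number of covariates (Boyle et al., 2017), so coefficient sparsity is hard to justify. The dependence among the covariates is often better understood, and Markov-type models are commonly used to describe it (Sesia et al., 2019). It is therefore attractive to base inference on the conditional independence structure of the design.

Earlier work on inference for one coefficient falls into three groups. The first debiases a sparse estimator of the regression vector (Zhang and Zhang, 2014; van de Geer et al., 2014).

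The second allows dense coefficients and assumes that one row of the precision matrix has $s$ nonzero entries (Zhu and Bradic, 2018). For Gaussian designs with $p$ covariates, Bradic et al. (2022) found the minimax rate $n^{-1/2}+s\log p/n$ when $s\lesssim n/\log p$ and $s\le p^{c}$ with $c<1/2$. With $M$ covariate vectors in total, Chen and Zhang (2023) obtained the upper bound $n^{-1/2}+s\log p/\sqrt{nM}$.

The third localizes the regression. Liang et al. (2022) adjust for a Markov neighborhood of the target in a sparse model with Gaussian design. Xiong et al. (2026) propose Neighborhood-Localized Nested Regression (NLNR), which allows dense coefficients, sub-Gaussian designs and unlabeled data.

NLNR is motivated by sparse conditional dependence, but its neighborhood is defined by the zeros of the precision matrix. Outside the Gaussian family these notions can differ (Loh and Wainwright, 2013). A covariate may have a Markov blanket of size three and a dense precision row, and then the guarantees above do not apply. We ask how far root-$n$ inference extends when sparsity is imposed on the conditional independence graph itself.

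Consider the model
$$\mathbb Y=\mathbb X_1\beta_1+\dots+\mathbb X_p\beta_p+\varepsilon,\qquad \mathrm E(\varepsilon\mid\mathbb X)=0, \tag{1}$$
with target $\beta_j$. Suppose that $\mathbb X$ is Markov on a known tree of maximum degree $b+1$, with maximal correlation at most $\rho=b^{-r}$ across each edge. We impose tail conditions of the kind used by Xiong et al. (2026), and no smoothness. We make three contributions in this setting.

(1) We show that regression on a small working set does not extend to this class. For $r>1/2$ there is a law under which every working regression on at most $s$ covariates has population bias at least $cs^{1/2-r}$ (Proposition 3).

(2) For $r>1/2$ we construct a polynomial-time estimator that uses learned summaries of subtrees, and we bound its risk without logarithmic factors (Theorem 5).

(3) We prove a matching lower bound for all estimators, and we rule out uniform consistency for $r<1/2$ (Theorem 7). This gives the order of the unlabeled sample size needed for the root-$n$ rate (Corollary 8).

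The table summarizes the case $N=0$, with $r_*=(3+\sqrt{17})/8\approx0.890$.

| Range of $r$ | Approximate range of $\rho$ for $b=2$ | Minimax rate |
|---|---|---|
| $r\ge r_*$ | $\rho\le0.539$ | $n^{-1/2}$ |
| $1/2<r<r_*$ | $0.539<\rho<0.707$ | $n^{-1+\frac1{4r}+\frac1{4r+1}}$ |
| $r<1/2$ | $\rho>0.707$ | no uniformly consistent estimator |

The boundary $b\rho^2=1$ is the Kesten–Stigum threshold, known from reconstruction on trees (Evans et al., 2000) and from learning latent trees (Mossel et al., 2013). To our knowledge, its role for regression coefficients, the rate above and the threshold $r_*$ are new.

Several tools are borrowed. Hiding a variable in the low-order digits of another is an idea of Shah and Peters (2020). Our lower bound uses information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020), after a simulation step in the spirit of average-case reductions (Brennan and Bresler, 2019). Nested local bases appear in hierarchical matrices (Hackbusch, 2015) and treelets (Lee et al., 2008). Our final correction is related to those of Robins et al. (2008) and Janková and van de Geer (2015).

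Section 2 fixes notation. Section 3 describes the covariate class and the estimator. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2. Notation

We observe $n$ independent copies of $(\mathbb X,\mathbb Y)$ and $N\ge0$ further independent copies of $\mathbb X$. Put
$$M=n+N,\qquad \Sigma=\mathrm E\,\mathbb X\mathbb X^\top,\qquad \xi=\mathrm E\,\mathbb X\mathbb Y,\qquad \theta=\Sigma^{-1}e_j,$$
so that $\beta_j=\theta^\top\xi$. Here $e_u$ is the $u$th coordinate vector. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\psi_1}$, $\|\cdot\|_{\psi_2}$ for the Orlicz norms. For a set $B$, the vector $x_B$ keeps the coordinates of $x$ in $B$, and $\mathbb R^B$ is the corresponding coordinate subspace. Sample covariance matrices are not recentered.

Fix an integer $b\ge2$ and $\rho\in(0,1)$, and set
$$r=\frac{\log(1/\rho)}{\log b},\qquad \mu=\sqrt b\,\rho=b^{1/2-r},\qquad \epsilon_{n,M}=n^{\frac1{4r}-\frac12}M^{\frac1{4r+1}-\frac12}.$$

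Let $T$ be a tree on $\{1,\dots,p\}$ with maximum degree at most $b+1$, rooted at $j$, with graph distance $d$. The set $T_w$ consists of $w$ and its descendants, and $V_h(w)=\{u\in T_w:d(w,u)=h\}$. Thus $|V_h(w)|\le b^h$ for $w\ne j$, and $|V_h(j)|\le2b^h$. The *branches* at $w$ are $\{w\}$ and the sets $T_z$, where $z$ is a child of $w$. The vector $x_{\ge l}$ keeps the coordinates of depth at least $l$.

The constants $c,C,n_0$ depend only on $b$, $\rho$ and the constant $\kappa$ below. They may change from line to line.

## 3. The Markov Tree Framework

### 3.1 Covariance Structure

**Assumption 1 (Tails).** Each $\mathbb X_u$ has mean zero and variance one. For a fixed $\kappa\ge2$, we have $\|x^\top\mathbb X\|_{\psi_2}\le\kappa(x^\top\Sigma x)^{1/2}$ for all $x$. Model (1) holds with $\|\varepsilon\|_{\psi_2}\le\kappa$ and $\operatorname{var}(\mathbb Y)\le2$.

**Assumption 2 (Sparse conditional dependence).** The vector $\mathbb X$ has the global Markov property on $T$. For every edge $uv$ and all square-integrable $f(\mathbb X_u)$ and $g(\mathbb X_v)$ with positive variance, $\operatorname{corr}\{f(\mathbb X_u),g(\mathbb X_v)\}\le\rho$.

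Let $\mathcal P_T$ be the set of laws satisfying both assumptions, and define
$$\mathcal R(n,N)=\sup_T\ \inf_{\hat\beta_j}\ \sup_{P\in\mathcal P_T}\mathrm E_P|\hat\beta_j-\beta_j|. \tag{2}$$
The outer supremum is over trees of every size. The estimator may use $T$ and $\rho$.

**Remark.** Assumption 1 is a centered form of Assumption 1(a) in Xiong et al. (2026). Their lower eigenvalue bound holds automatically by Lemma 1. For Gaussian covariates, maximal correlation is the absolute value of ordinary correlation, and Assumption 2 makes every precision row $(b+2)$-sparse.

The next two lemmas identify the covariance matrices that this class can produce.

**Lemma 1.** (a) Under Assumptions 1 and 2, there are unit vectors $g_1,\dots,g_p$ in a Euclidean space such that
$$\Sigma_{uv}=\rho^{d(u,v)}\langle g_u,g_v\rangle. \tag{3}$$

(b) Every matrix of the form (3) has $\lambda_{\min}(\Sigma)\ge(1-\rho)/(1+b\rho)$.

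(c) If $r>1/2$, every such matrix has $\lambda_{\max}(\Sigma)\le C$ and $\|\theta_{\ge l}\|\le Ce^{-cl}$ for all $l$.

**Lemma 2.** Let $P_0$ be a centered Gaussian law for $(\mathbb X,\mathbb Y)$ with $\operatorname{var}(\mathbb Y)=1$, coefficient vector $\beta$, and $\Sigma$ of the form (3). For all $n$, $N$ and $\tau>0$, there is a prior on $\mathcal P_T$ with two properties.

(a) Every law drawn from it has coefficient vector $\beta$, standard normal covariate marginals, and covariate covariance within $\tau$ of $\Sigma$ in operator norm.

(b) The mixture law of the data is within total variation distance $\tau$ of their law under $P_0$.

The law $P_0$ need not be Markov on $T$. Lemma 2 lets us prove lower bounds for Gaussian laws of the form (3) and then transfer them to $\mathcal P_T$.

### 3.2 Bias of Localized Working Regressions

For a working set $\Xi\ni j$, let $\vartheta_{j\mid\Xi}$ be the coefficient of $\mathbb X_j$ in the population least squares regression of $\mathbb Y$ on $\mathbb X_\Xi$. This is the quantity targeted by a localized regression on $\Xi$.

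**Proposition 3.** Let $r>1/2$. For every integer $s\ge1$, there are a tree $T$ and a law in $\mathcal P_T$ such that
$$\min_{\Xi\ni j,\ |\Xi|\le s}|\vartheta_{j\mid\Xi}-\beta_j|\ge c\,s^{1/2-r}.$$

With $s=b+2$, this shows that regression on the true Markov blanket can have constant bias. With $s=n$, the bias is of larger order than $n^{-1/2}$ whenever $r<1$, even for the best working set. This does not contradict Xiong et al. (2026), because the precision row of the law in Proposition 3 has more than $s$ nonzero entries.

### 3.3 Estimation via Subtree Summaries

Let $r>1/2$, so that $\mu<1$. First delete all vertices of depth greater than $L=\lceil C_1\log M\rceil$. Here $C_1=C_1(b,\rho)$ is chosen so that Lemma 1(c) gives $\|\theta_{\ge L+1}\|\le C/M$. At most $M^C$ vertices remain. In this subsection, $T$ and $\Sigma$ refer to the remaining vertices.

Let $h_0$ and $\ell$ be the smallest integers such that
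$$D:=b^{h_0}\ge M^{1/(4r+1)},\qquad b^{\ell}\ge n^{1/(2r)}D. \tag{4}$$
Reserve $\lfloor n/2\rfloor$ labeled observations. From the other covariate vectors, form three disjoint samples of size $\lfloor M/6\rfloor$. Split the first into folds of sizes $m_i=\lfloor(1-\sqrt\mu)\mu^{i/2}M/6\rfloor$ for $i\ge1$.

For $w\ne j$, we define subspaces $\mathcal U_{w,h}\subseteq\mathbb R^{V_h(w)}$ recursively. For $h\le h_0$, take $\mathcal U_{w,h}=\mathbb R^{V_h(w)}$. For $h=h_0+i$ with $i\ge1$, put
$$\mathcal W_{w,h}=\bigoplus_{z\in V_1(w)}\mathcal U_{z,h-1},\qquad \widehat S_{w,h}=\big[\rho^{2h-d(u,v)}\widehat\Sigma^{(i)}_{uv}\big]_{u,v\in V_h(w)},$$
where $\widehat\Sigma^{(i)}$ is the sample covariance of fold $i$. Restrict the quadratic form $\widehat S_{w,h}$ to $\mathcal W_{w,h}$. Let $\mathcal U_{w,h}$ be the span of its leading $\min(\lfloor D\mu^i\rfloor,\dim\mathcal W_{w,h})$ eigenvectors. Once $D\mu^{i-1}<1$, these spaces are zero and no data are needed.

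The *summary* of $T_w$ is $\mathcal U_w=\bigoplus_h\mathcal U_{w,h}$. Its dimension is at most $CD$.

By (3), a linear combination of the covariates in $T_w$ is correlated with those outside $T_w$ only through
$$G_wx=\sum_{u\in T_w}\rho^{d(w,u)}x_ug_u.$$
The next lemma shows that the summary captures almost all of this correlation.

**Lemma 4.** Let $r>1/2$, $n\ge n_0$ and $P\in\mathcal P_T$. With probability at least $1-1/M$, for every $w\ne j$ and every $x\in\mathbb R^{T_w}$ orthogonal to $\mathcal U_w$,
$$\|G_wx\|\le CD^{-r}\|x\|.$$

Keeping the $D$ covariates nearest to $w$ guarantees only $CD^{1/2-r}\|x\|$. The summary gains a factor $\sqrt D$ with the same order of dimension.

For an integer $k\ge0$, assign an orthogonal projection $\Pi_A$ to each branch $A$. If $A=\{w\}$, let $\Pi_A=e_we_w^\top$. If $A=T_z$, let $\Pi_A$ project onto the span of
$$\{e_u:u\in T_z,\ d(z,u)<k\}\quad\text{and}\quad\{\mathcal U_v:v\in V_k(z)\}.$$
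Each projection has rank at most $Cb^kD$. For a matrix $S$, define
$$\mathcal L_k(S)=\sum_w\ \sum_{A\ne A'\text{ branches at }w}\Pi_AS\,\Pi_{A'},$$
where the inner sum is over ordered pairs. If each $\Pi_A$ were the coordinate projection onto $A$, this would be the off-diagonal part of $S$.

**Algorithm 1 (Estimation via subtree summaries).**

1. Build the summaries from the first sample. Let $\widehat\Sigma'$ and $\widehat\Sigma''$ be the sample covariances of the second and third samples.
2. Put $\widetilde\Theta=\{I+\mathcal L_{h_0}(\widehat\Sigma')\}^{-1}$, using a pseudoinverse if needed, and $\tilde\theta=\widetilde\Theta e_j$.
3. Put $\hat\theta=\tilde\theta+\widetilde\Theta\big[e_j-\{I+\mathcal L_\ell(\widehat\Sigma'')\}\tilde\theta\big]$.
4. Let $\hat\xi$ be the average of $\mathbb X\mathbb Y$ over the reserved observations. Return $\hat\beta_j=\hat\theta^\top\hat\xi$, truncated to $[-B_0,B_0]$, where $B_0^2=2(1+b\rho)/(1-\rho)$.

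For fixed $b$ and $\rho$, the running time is polynomial in $M$.

**Theorem 5.** Let $r>1/2$. For all $n\ge n_0$, all $N\ge0$, and every tree $T$ of maximum degree at most $b+1$, Algorithm 1 satisfies
$$\sup_{P\in\mathcal P_T}\mathrm E_P|\hat\beta_j-\beta_j|\le C\big(n^{-1/2}+\epsilon_{n,M}\big).$$

## 4. Lower Bounds

### 4.1 Hiding the Sign of a Coefficient

To confound $\mathbb X_j$ through many distant covariates, we attach unknown signs to them. The difficulty is that covariates which transmit a signal strongly along a tree are also correlated with each other, and these correlations can reveal the signs. The next lemma states how much correlation can be tolerated.

Let $(\mathbb Y,\mathbb X_j,F_1,\dots,F_K)$ be centered Gaussian with unit variances and
$$\operatorname{cov}(\mathbb Y,\mathbb X_j)=0,\qquad\operatorname{cov}(\mathbb X_j,F_u)=\eta,\qquad\operatorname{cov}(\mathbb Y,F_u)=\zeta,\qquad\operatorname{cov}(F)=\Lambda.$$
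Here $\eta,\zeta>0$, and $\Lambda$ has constant row sums. Draw independent uniform signs $\omega_Y,\omega_j,\omega_1,\dots,\omega_K$ once, and multiply each variable by its sign. We observe $n$ copies of the signed vector and $N$ copies without its first coordinate.

**Lemma 6.** There are absolute constants $a_0$ and $C_0$ for which the following holds. Suppose that $K\ge M$ and that each of
$$\max_u\sum_{v\ne u}|\Lambda_{uv}|,\qquad M\max_u\sum_{v\ne u}\Lambda_{uv}^2,\qquad K\eta^2,\qquad K\zeta^2,\qquad nMK\eta^2\zeta^2 \tag{5}$$
is at most $a\le a_0$. Then the covariance matrix above is positive definite. The coefficient of the signed $\mathbb X_j$ in the regression of the signed $\mathbb Y$ is $-\omega_j\omega_Y\Delta$, for a fixed $\Delta\ge K\eta\zeta/2$. The laws of the data given $\omega_j\omega_Y=1$ and given $\omega_j\omega_Y=-1$ are within total variation distance
$$C_0\sqrt a+4(K+2)e^{-n/2}.$$

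### 4.2 The Minimax Rate and Its Thresholds

**Theorem 7.** Let $n\ge n_0$ and $N\ge0$.

(a) If $r>1/2$, then $\mathcal R(n,N)\ge c\,(n^{-1/2}+\epsilon_{n,M})$. The bound holds on a tree with $p\le Cn^3$.

(b) If $r<1/2$, then $\mathcal R(n,N)\ge c$. The bound holds on a tree with $p\le CM^{2/(1-2r)}$, even among laws with $\lambda_{\max}(\Sigma)\le C$.

**Corollary 8.** For $r>1/2$,
$$\mathcal R(n,N)\asymp n^{-1/2}+n^{\frac1{4r}-\frac12}(n+N)^{\frac1{4r+1}-\frac12},$$
and this is $O(n^{-1/2})$ if and only if $n+N\gtrsim n^{(4r+1)/\{2r(4r-1)\}}$. For any $r>0$, we have $\mathcal R(n,0)=O(n^{-1/2})$ if and only if $r\ge(3+\sqrt{17})/8$.

**Remark.** The transition at $r=1/2$ is abrupt. As $r$ decreases to $1/2$, the exponent of the supervised rate tends to $1/6$, and $N=n^3$ suffices for the root-$n$ rate at every fixed $r>1/2$. For $r<1/2$, no choice of $N$ gives consistency uniformly in the dimension.

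**Remark.** For $r>1/2$, the same rate governs the length of honest 95% confidence intervals. Theorem 5 and Markov's inequality give such an interval. Conversely, the proof of Theorem 7 gives two mixtures with $\beta_j=\pm\Delta$ at total variation distance at most $1/4$, where $\Delta$ has the order of the rate. Under either mixture, an honest interval contains both values with probability at least $0.65$.

**Remark.** Theorems 5 and 7 also hold for the Gaussian laws that satisfy Assumption 1 and (3). These are the designs in which each covariate is one linear measurement of a latent Gaussian vector, and the latent vectors follow an autoregression on $T$ with coefficient $\rho$. Indeed, the upper bound uses Assumption 2 only through (3), and the lower bounds are first proved for these laws.

## 5. Conclusion

For sub-Gaussian covariates on a known tree, bounded Markov blankets do not by themselves permit root-$n$ inference on a coefficient of a dense model. The strength of dependence matters as well. Root-$n$ inference without unlabeled data is possible exactly when $\rho\le b^{-(3+\sqrt{17})/8}$. Unlabeled data extend this to all $\rho<b^{-1/2}$, and uniform consistency fails for $\rho>b^{-1/2}$.

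The results have three limits. The estimator uses the tree and $\rho$. The exact rate at $b\rho^2=1$ is not determined here. Finally, the Markov laws in the lower bounds have rough conditional distributions. If the blanket takes few values, or if $\mathbb X_j$ depends smoothly on it, nonlinear adjustment as in Robinson (1988) is available, and our lower bounds do not cover such subclasses.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) Let $Q_{uv}=\rho^{-d(u,v)}\Sigma_{uv}$. This matrix has unit diagonal, so it suffices to show that it is positive semidefinite. Fix $x$ and put
$$q_w=x_{T_w}^\top Qx_{T_w},\qquad f_w=\sum_{u\in T_w}\rho^{-d(w,u)}x_u\mathrm E(\mathbb X_u\mid\mathbb X_w).$$
The Markov property gives $f_w=x_w\mathbb X_w+\rho^{-1}\sum_{z\in V_1(w)}\mathrm E(f_z\mid\mathbb X_w)$. For $u,v$ in different branches at $w$, it also gives $\Sigma_{uv}=\mathrm E\{\mathrm E(\mathbb X_u\mid\mathbb X_w)\mathrm E(\mathbb X_v\mid\mathbb X_w)\}$. Hence $q_w$ and $\mathrm Ef_w^2$ have the same cross-branch terms, and
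$$q_w-\mathrm Ef_w^2=\sum_{z\in V_1(w)}\Big(q_z-\rho^{-2}\mathrm E\big[\{\mathrm E(f_z\mid\mathbb X_w)\}^2\big]\Big)\ge\sum_{z\in V_1(w)}(q_z-\mathrm Ef_z^2).$$
The inequality is the maximal correlation bound. Induction from the leaves gives $x^\top Qx=q_j\ge\mathrm Ef_j^2\ge0$. This argument is a tree version of the Sz.-Nagy dilation of a contraction.

(b) Let $R=[\rho^{d(u,v)}]$, the covariance matrix of the scalar Gaussian autoregression on $T$. The matrix $(1-\rho^2)R^{-1}$ has diagonal entries $1+\rho^2(\deg u-1)$, entries $-\rho$ on edges, and zeros elsewhere. Its absolute row sums are at most $(1+\rho)(1+b\rho)$. Hence $R\succeq\lambda I$ with $\lambda=(1-\rho)/(1+b\rho)$. By the Schur product theorem, $\Sigma-\lambda I=(R-\lambda I)\circ Q\succeq0$.

(c) Let $B_m$ be the indicator matrix of $\{d(u,v)=m\}$. It is dominated entrywise by $\sum_{i=0}^m\sum_w\mathbf 1_{V_i(w)}\mathbf 1_{V_{m-i}(w)}^\top$. For fixed $i$, the summands have disjoint rows and disjoint columns. This gives Haagerup's inequality $\|B_m\|\le2(m+1)b^{m/2}$. Therefore $\|\Sigma\|\le\sum_m2(m+1)\mu^m\le C$.

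For the decay we use the Combes–Thomas argument. Let $W=\operatorname{diag}(e^{t\,d(j,u)})$. Then
$$\|W\Sigma W^{-1}-\Sigma\|\le\sum_m2(m+1)\mu^m(e^{tm}-1)\le\lambda/2$$
for a small $t=t(b,\rho)>0$. Since $We_j=e_j$, we get $\|W\theta\|=\|(W\Sigma W^{-1})^{-1}e_j\|\le2/\lambda$. Thus $\|\theta_{\ge l}\|\le2e^{-tl}/\lambda$. ∎

### A.2 Proof of Lemma 2

Let $g_u\in\mathbb R^q$. Take $\mathbb H_j\sim N(0,I_q)$. For a child $z$ of $w$, let $\mathbb H_z$ equal $\rho\mathbb H_w$ plus independent $N(0,(1-\rho^2)I_q)$ noise. This process is Markov on $T$. Its maximal correlation across an edge is $\rho$, because conditional expectation multiplies Hermite polynomials of degree $k$ by $\rho^k$. The vector with coordinates $Z_u=\langle g_u,\mathbb H_u\rangle$ has law $N(0,\Sigma)$.

*Encoding.* Fix $\delta>0$ and let $I_u=\lfloor Z_u/\delta\rfloor$. Given $I_u$, the law of $\mathbb H_u$ has no atoms. It is therefore isomorphic, up to null sets, to the uniform law on $[0,1)$ (Kechris, 1995, Theorem 17.41). So $\mathbb H_u$ corresponds bijectively, up to null sets, to a pair $(I_u,U_u)$, where $U_u$ is uniform and independent of $I_u$.

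Let $\Phi_i$ be the distribution function of $N(0,1)$ conditioned on $[i\delta,(i+1)\delta)$. For measure-preserving Borel bijections $\pi_u$ of $[0,1)$, define
$$\mathbb X_u=\Phi_{I_u}^{-1}\{\pi_u(U_u)\},\qquad\mathbb Y=\mathbb X^\top\beta+\varepsilon,$$
where $\varepsilon$ is independent Gaussian noise with the same variance as under $P_0$.

Each $\mathbb X_u$ is standard normal. It generates the same $\sigma$-field as $\mathbb H_u$ up to null sets, so Assumption 2 holds. Moreover $\|\mathbb X-Z\|\le\delta\sqrt p$, the matrix $\Sigma$ is nonsingular, and $\|N(0,1)\|_{\psi_2}=\sqrt{8/3}<2$. Hence Assumption 1 and claim (a) hold for all small $\delta$, uniformly in $(\pi_u)$.

*Randomization.* Choose the $\pi_u$ independently as follows. Cut $[0,1)$ into $k$ equal intervals, permute them uniformly at random, and rotate each by an independent uniform shift.

For fixed $u$, the $M$ sampled values of $U_u$ lie in distinct intervals with probability at least $1-M^2/(2k)$. On this event, given all hidden states, their images are distributed as independent uniforms conditioned to lie in distinct intervals. That law is within $M^2/(2k)$ of the unconditioned one.

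The mixture law of the $M$ covariate vectors is thus within $pM^2/k$ of $P_\delta^{\otimes M}$. Here $P_\delta$ draws $Z\sim N(0,\Sigma)$ and then redraws each coordinate independently from $\Phi_{I_u}$. The density of $P_\delta$ with respect to $N(0,I_p)$ is the cellwise average of the density of $N(0,\Sigma)$. By martingale convergence, $P_\delta\to N(0,\Sigma)$ in total variation as $\delta\to0$ along powers of $1/2$.

Choose $\delta$ small and then $k$ large. The responses are generated from the covariates by the same kernel in both models, so (b) follows. ∎

### A.3 Proof of Proposition 3

Take the complete $b$-ary tree with $K=b^k$ leaves, where $C_2s\le K\le bC_2s$ and $C_2$ is a large constant. Give the root and all leaves the same vector $g_u$. Give the other vertices orthonormal vectors orthogonal to it.

Let $\beta$ equal $c_1K^{-1/2}$ on the leaves and zero elsewhere. By Lemma 1(c), we can choose the constant $c_1$ so that $\beta^\top\Sigma\beta\le1/2$. Add Gaussian noise so that $\operatorname{var}(\mathbb Y)=1$.

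Let $A$ be the set of leaves in $\Xi$. Covariates at inner vertices are uncorrelated with all other variables, so
$$\vartheta_{j\mid\Xi}=\frac{\xi_j-\Sigma_{jA}\Sigma_{AA}^{-1}\xi_A}{1-\Sigma_{jA}\Sigma_{AA}^{-1}\Sigma_{Aj}}.$$
The denominator lies in $(0,1]$. We have $\xi_j=c_1\rho^k\sqrt K$, and the subtracted term in the numerator is at most $C\rho^k\sqrt s$ in absolute value. For large $C_2$, it follows that $\vartheta_{j\mid\Xi}\ge c_1K^{1/2-r}/2$, whereas $\beta_j=0$.

The finitely many numbers $\vartheta_{j\mid\Xi}$ are continuous in $\Sigma$ for fixed $\beta$. Lemma 2(a) with small $\tau$ completes the proof. ∎

### A.4 Proof of Lemma 4

We use the following consequence of Bernstein's inequality and a net argument (Vershynin, 2018, Sections 2.8 and 4.4).

**Fact.** Let $S_1,\dots,S_m$ be independent, identically distributed symmetric matrices with $\|x^\top S_1x\|_{\psi_1}\le C\|x\|^2$ for all $x$. Fix a subspace of dimension $k$, and let $k+t\le m$. With probability at least $1-2e^{-t}$, the quadratic form $m^{-1}\sum_iS_i-\mathrm ES_1$ has norm at most $C\{(k+t)/m\}^{1/2}$ on that subspace.

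Fix $w\ne j$ and $h=h_0+i$ with $i\ge1$ and $D\mu^{i-1}\ge1$. Let $S=\mathrm E\widehat S_{w,h}$. By (3), for $x\in\mathbb R^{V_h(w)}$,
$$x^\top Sx=\|G_wx\|^2,\qquad\operatorname{tr}S\le\mu^{2h}=D^{1-2r}\mu^{2i}.$$

If the last common ancestor of $u,v\in V_h(w)$ lies $s$ levels below $w$, then $\rho^{2h-d(u,v)}=\rho^{2s}$. Hence
$$\sum_{u,v}\rho^{2h-d(u,v)}x_ux_v\mathbb X_u\mathbb X_v=(x^\top\mathbb X)^2-\sum_{s=1}^h(\rho^{2s-2}-\rho^{2s})\sum_{z\in V_s(w)}(x_{T_z}^\top\mathbb X)^2.$$
By Assumption 1 and Lemma 1(c), this has $\psi_1$-norm at most $C\|x\|^2$.

The space $\mathcal W_{w,h}$ is independent of fold $i$ and has dimension at most $bD\mu^{i-1}$. Apply the Fact with $t=C\log M$, and take a union bound over the at most $M^C$ pairs $(w,h)$. With probability at least $1-1/M$, every form $\widehat S_{w,h}-S$ has norm on $\mathcal W_{w,h}$ at most
$$\gamma_i=C\Big(\frac{D\mu^i+\log M}{M\mu^{i/2}}\Big)^{1/2}\le C\Big(\frac DM\Big)^{1/2}\mu^{i/8}\le CD^{-2r}\mu^{i/8}.$$
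Here we used $\log M\le\mu D^{1/4}\le D\mu^{3i/4}$ and $D^{4r+1}\asymp M$.

Let $\mathcal Z_{w,h}$ be the orthogonal complement of $\mathcal U_{w,h}$ in $\mathcal W_{w,h}$. By Weyl's inequality, every unit vector $x\in\mathcal Z_{w,h}$ satisfies
$$\|G_wx\|^2\le\frac{\operatorname{tr}S}{\lfloor D\mu^i\rfloor+1}+2\gamma_i\le CD^{-2r}\mu^{i/8}. \tag{6}$$
If $D\mu^{i-1}<1$, then $\mathcal Z_{w,h}=\{0\}$.

Unrolling the recursion shows that the orthogonal complement of $\mathcal U_w$ in $\mathbb R^{T_w}$ is the orthogonal sum of the spaces $\mathcal Z_{z,h_0+i}$ over $z\in T_w$ and $i\ge1$. Write $x=\sum x_{z,i}$ accordingly. By (6) and Cauchy–Schwarz over $z\in V_s(w)$,
$$\|G_wx\|\le\sum_{i\ge1}\sum_{s\ge0}\rho^s\sum_{z\in V_s(w)}\|G_zx_{z,i}\|\le CD^{-r}\|x\|\sum_{i\ge1}\sum_{s\ge0}\mu^{i/16}\mu^s\le CD^{-r}\|x\|.$$
∎

### A.5 Proof of Theorem 5

*Step 1: deleting deep vertices.* We have $\|\xi\|^2\le2\lambda_{\max}(\Sigma)\le C$ and $\|\mathbb Y\|_{\psi_2}\le C$. Also $|\beta_j|\le B_0$ by Lemma 1(b). Let $B$ be the set of retained vertices. Since $\Sigma\theta=e_j$,
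$$\Sigma_{BB}^{-1}e_j-\theta_B=\Sigma_{BB}^{-1}\Sigma_{BB^c}\theta_{B^c}.$$
Hence $|\beta_j-e_j^\top\Sigma_{BB}^{-1}\xi_B|\le C/M$.

From now on, $\Sigma$, $\xi$ and $\theta=\Sigma^{-1}e_j$ refer to $B$, and it suffices to estimate $\theta^\top\xi$. The matrix $\Sigma$ still has the form (3).

Define $\|x\|_*=\sum_{l\ge0}\|x_{\ge l}\|$. Then $\|x\|_*\le(L+1)\|x\|$, and $\|\theta\|_*\le C$ by Lemma 1(c). Subtrees rooted at the same depth are disjoint, so
$$\sum_w\|y_{T_w}\|\,\|x_{T_w}\|\le\|y\|\,\|x\|_*. \tag{7}$$

*Step 2: approximation error.* Cauchy–Schwarz on each level gives $\|G_w\|\le\sqrt2\sum_h\mu^h\le C$. Work on the event of Lemma 4. For a branch $A=T_z$ at $w$, apply that lemma at each $v\in V_k(z)$. This gives
$$\|G_w(x_A-\Pi_Ax)\|\le C\rho^{k}D^{-r}\sum_{v\in V_k(z)}\|x_{T_v}\|\le C\mu^kD^{-r}\|x_A\|.$$
For $A=\{w\}$, the left side is zero.

If $y$ and $x$ are supported on different branches at $w$, then $y^\top\Sigma x=\langle G_wy,G_wx\rangle$. So for all $x,y$ and all branches $A\ne A'$ at $w$,
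$$|y_A^\top\Sigma x_{A'}-y^\top\Pi_A\Sigma\Pi_{A'}x|\le C\mu^kD^{-r}\|y_{T_w}\|\,\|x_{T_w}\|.$$
Summing and using (7), we obtain
$$\|\{\Sigma-I-\mathcal L_k(\Sigma)\}x\|\le C\mu^kD^{-r}\|x\|_*. \tag{8}$$

*Step 3: sampling error.* Condition on the summaries, and let $\widehat\Sigma$ be $\widehat\Sigma'$ or $\widehat\Sigma''$. For fixed $x,y$, Assumption 1 gives $\mathrm E\{y^\top(\widehat\Sigma-\Sigma)x\}^2\le C\|x\|^2\|y\|^2/M$. Minkowski's inequality and (7) yield
$$\mathrm E\{y^\top\mathcal L_k(\widehat\Sigma-\Sigma)x\}^2\le C\|y\|^2\|x\|_*^2/M. \tag{9}$$

Summing over an orthonormal basis of the range of $\Pi_A$ gives $\mathrm E\|\Pi_A(\widehat\Sigma-\Sigma)\Pi_{A'}x\|^2\le Cb^kD\|x_{T_w}\|^2/M$. The contributions of different vertices $w$ at one depth are orthogonal. Minkowski's inequality over depths then yields
$$\mathrm E\|\mathcal L_k(\widehat\Sigma-\Sigma)x\|^2\le Cb^kD\|x\|_*^2/M. \tag{10}$$

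*Step 4: the pilot.* For $k=h_0$, the projections have rank at most $CD^2\le CM^{2/3}$. By the Fact and a union bound, with probability at least $1-1/M$ all blocks $\Pi_A(\widehat\Sigma'-\Sigma)\Pi_{A'}$ have norm at most $CD/\sqrt M$. Each depth contributes a block-diagonal matrix, so $\|\mathcal L_{h_0}(\widehat\Sigma'-\Sigma)\|\le CLD/\sqrt M$.

Also $\mu^{h_0}D^{-r}=D^{1/2-2r}\asymp D/\sqrt M$. Together with (8), this gives
$$\|I+\mathcal L_{h_0}(\widehat\Sigma')-\Sigma\|\le\delta:=CLD/\sqrt M.$$
Since $L\delta\to0$, for $n\ge n_0$ we get
$$\|\widetilde\Theta\|\le C,\qquad\|I-\widetilde\Theta\Sigma\|\le C\delta,\qquad\|\tilde\theta-\theta\|\le C\delta,\qquad\|\tilde\theta\|_*\le C.$$

*Step 5: the risk.* By the definition of $\hat\theta$,
$$\hat\theta-\theta=(I-\widetilde\Theta\Sigma)(\tilde\theta-\theta)+\widetilde\Theta\{\Sigma-I-\mathcal L_\ell(\Sigma)\}\tilde\theta-\widetilde\Theta\,\mathcal L_\ell(\widehat\Sigma''-\Sigma)\tilde\theta.$$
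Condition on the first two samples, on the two good events above. The first two terms have norms at most $C\delta^2$ and $C\mu^\ell D^{-r}$. By (9) with $y=\widetilde\Theta^\top\xi$, and by (10),
$$\mathrm E|\xi^\top(\hat\theta-\theta)|\le C(\delta^2+\mu^\ell D^{-r}+M^{-1/2}),\qquad\mathrm E\|\hat\theta\|^2\le C(1+b^\ell D/M).$$
The vector $\hat\xi$ is independent of $\hat\theta$, so $\mathrm E\{\hat\theta^\top(\hat\xi-\xi)\}^2\le C\,\mathrm E\|\hat\theta\|^2/n$. Therefore
$$\mathrm E|\hat\theta^\top\hat\xi-\theta^\top\xi|\le C\Big\{n^{-1/2}+\mu^\ell D^{-r}+\Big(\frac{b^\ell D}{nM}\Big)^{1/2}+\delta^2\Big\}.$$
By (4), the two middle terms both have order $n^{1/(4r)-1/2}D/\sqrt M\asymp\epsilon_{n,M}$. Since $n\le M$ and $r>1/2$,
$$\delta^2/\epsilon_{n,M}\le CL^2M^{\frac1{4r+1}-\frac1{4r}}\le C.$$

Truncation to $[-B_0,B_0]$ does not increase the distance to $\beta_j$. The two bad events contribute at most $4B_0/M$ to the risk. ∎

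### A.6 Proof of Lemma 6

In this proof all constants are absolute. The joint covariance matrix $\Gamma$ satisfies $\|\Gamma-I\|\le a+2\sqrt a\le1/2$ for small $a_0$. Let $\lambda\in[1-a,1+a]$ be the row sum of $\Lambda$.

Before the signs are applied, the normal equations are solved by a common coefficient $\gamma$ on the $F_u$, with
$$\beta_j+K\eta\gamma=0,\qquad\eta\beta_j+\lambda\gamma=\zeta.$$
Thus $\beta_j=-\Delta$, where $\Delta=K\eta\zeta/(\lambda-K\eta^2)\ge K\eta\zeta/2$. Applying the signs multiplies $\beta_j$ by $\omega_j\omega_Y$.

*Step 1: simulating a Gaussian sample from pairwise observations.* Let $(Z_1,\dots,Z_q)$ be centered Gaussian, with covariance eigenvalues in $[1/2,2]$. Its sequential regressions are
$$Z_u=\sum_{v<u}\phi_{uv}Z_v+N(0,\sigma_u^2),\qquad\sigma_u^2\ge1/2.$$
Suppose that $\phi_{uv}=t_{uv}s_{uv}$, where $t_{uv}\ge0$ and, for every $u$,
$$m\max_vs_{uv}^2\le1/36,\qquad\sum_vs_{uv}^2\le1/36. \tag{11}$$
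For a sign vector $\omega$, consider independent observations
$$W_{uv}\sim N(t_{uv}\omega_u\omega_v,1),\qquad v<u. \tag{12}$$
We claim that $m$ independent copies of $(\omega_uZ_u)_u$ can be generated from $W$, without knowing $\omega$, up to total variation error $qe^{-m/2}$.

Generate the columns $z_u\in\mathbb R^m$ in order by
$$z_u=\sum_{v<u}s_{uv}W_{uv}z_v+N\Big(0,\ \sigma_u^2I_m-\sum_{v<u}s_{uv}^2z_vz_v^\top\Big),$$
and stop if the last matrix is not positive semidefinite. Earlier columns do not involve $(W_{uv})_{v<u}$. So, given those columns, $z_u$ has law $N(\sum_v\phi_{uv}\omega_u\omega_vz_v,\sigma_u^2I_m)$, as required. The total variation error is therefore at most the probability that a true sample would cause a stop.

For a true sample, the matrix with columns $s_{uv}z_v$, $v<u$, has the law of $\mathbf GB$. Here $\mathbf G$ is a standard Gaussian matrix with $m$ rows. By (11), both $\sqrt m\|B\|$ and the Frobenius norm $\|B\|_F$ are at most $\sqrt2/6$.

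The Chevet–Gordon inequality states that $\mathrm E\|\mathbf GB\|\le\sqrt m\|B\|+\|B\|_F$ (Halko et al., 2011, Proposition 10.1). By Gaussian concentration,
$$\|\mathbf GB\|\le2\sqrt m\|B\|+\|B\|_F\le1/\sqrt2$$
except with probability $e^{-m/2}$. On this event there is no stop at $u$. A union bound proves the claim.

*Step 2: choosing the $t_{uv}$.* For the labeled sample, use the order $(\mathbb Y,\mathbb X_j,F_1,\dots,F_K)$ and $m=n$. For the unlabeled sample, omit $\mathbb Y$, take $m=M$, and discard the extra rows.

The conditional covariance of $F$ given the preceding variables is $I+J$. In the labeled case, $J=\Lambda-I-(\eta^2+\zeta^2)\mathbf1\mathbf1^\top$. In the unlabeled case, the term $\zeta^2$ is absent. In both cases $J$ is dominated entrywise in absolute value by
$$J_0=|\Lambda-I|+(2a/K)\mathbf1\mathbf1^\top.$$
By (5) and $K\ge M$, each row of $J_0$ has sum at most $3a$ and sum of squares at most $10a/M$. In particular, $\|J_0\|\le3a\le1/2$. So the symmetric matrix $\bar J=\sum_{k\ge1}J_0^k$ satisfies
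$$\sum_v\bar J_{uv}\le6a,\qquad M\sum_v\bar J_{uv}^2\le40a.$$

The coefficients of $F_u$ on the earlier $F_v$ form the row vector $J_{u,<u}(I+J_{<u,<u})^{-1}$. A Neumann series gives $|\phi_{uv}|\le\bar J_{uv}$. The coefficients on $\mathbb X_j$ and $\mathbb Y$ equal $\eta$ and $\zeta$ times $1-\sum_v\phi_{uv}$, where the sum is over the earlier $F_v$. They are at most $2\eta$ and $2\zeta$ in absolute value. Take
$$t_{uv}^2=144m\bar J_{uv}^2+\bar J_{uv},\qquad t_{uj}^2=576m\eta^2,\qquad t_{uY}^2=576m\zeta^2,\qquad t_{jY}=0,$$
with $s_{jY}=0$. Every $s^2$ is then at most $1/(144m)$, and each row sum of the $s^2$ is at most $6a+1/72$. So (11) holds for small $a_0$.

Two independent families of the form (12) are statistically equivalent to one family in which the values $t^2$ are added. Hence all the data can be simulated, with error at most $2(K+2)e^{-n/2}$, from one family $W$ with
$$t_{uj}^2\le CM\eta^2,\qquad t_{uY}^2\le Cn\zeta^2,\qquad t_{jY}=0,\qquad\sum_{v\ne u}t_{uv}^2\le Ca. \tag{13}$$
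In the last sum, $u$ and $v$ index the variables $F$, and $t$ is extended symmetrically.

*Step 3: percolation.* We use Theorem 3.6 of Abbe and Boix-Adserà (2020, arXiv numbering). For independent uniform signs observed through (12), it states that $\mathrm E[\{\mathrm E(\omega_j\omega_Y\mid W)\}^2]$ is at most the probability that $j$ and $Y$ are connected in a bond percolation. Each edge $uv$ is open independently with probability $\mathrm E[\{\mathrm E(\omega_u\omega_v\mid W_{uv})\}^2]$.

This probability equals $\mathrm E\tanh^2(t_{uv}W_{uv})$, which is at most $\min\{1,t_{uv}^2(1+t_{uv}^2)\}\le2t_{uv}^2$. A union bound over paths from $j$ to $Y$, together with (13) and (5), gives
$$\mathrm E\big[\{\mathrm E(\omega_j\omega_Y\mid W)\}^2\big]\le K\cdot CM\eta^2\cdot\sum_{k\ge0}(Ca)^k\cdot Cn\zeta^2\le Ca.$$
The total variation distance between the laws of $W$ given $\omega_j\omega_Y=\pm1$ equals $\mathrm E|\mathrm E(\omega_j\omega_Y\mid W)|$, so it is at most $C\sqrt a$. Adding the simulation error under each of the two hypotheses completes the proof. ∎

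### A.7 Proofs of Theorem 7 and Corollary 8

Suppose that two priors on $\mathcal P_T$ have $\beta_j=\Delta$ and $\beta_j=-\Delta$, and that their data laws are within total variation distance $1/4$. Then Le Cam's inequality bounds the minimax risk below by $3\Delta/4$. We construct such priors in each case. Below, $\alpha\in(0,1)$ is a small constant.

*Part (a), first term.* Take independent standard normal covariates and $\mathbb Y=\pm(4\sqrt n)^{-1}\mathbb X_j+N(0,1)$. Both laws lie in $\mathcal P_T$ for any $T$. The Kullback–Leibler divergence between the data laws is $1/8$, so Pinsker's inequality gives the bound $cn^{-1/2}$.

*Part (a), second term.* We may assume $\epsilon_{n,M}\ge n^{-1/2}$. With $h_0$, $D$ and $\ell$ from (4), take the complete $b$-ary tree of depth $k=\ell+h_0$. It has $K=b^\ell D$ leaves, and
$$n^{1/(2r)}D^2\le K\le bn^{1/(2r)}D^2.$$
The inequality $\epsilon_{n,M}\ge n^{-1/2}$ implies $K\ge M$ and $M\le n^3$. Hence $p\le2K\le Cn^3$.

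Group the leaves into blocks of size $D$ according to their ancestor at height $h_0$. For distinct leaves $u,v$, prescribe
$$\langle g_j,g_u\rangle=\frac\alpha{\sqrt D},\qquad\langle g_u,g_v\rangle=\begin{cases}0,&u,v\text{ in the same block},\\ \alpha^2/D,&\text{otherwise}.\end{cases}$$
Such unit vectors exist. Indeed, the Schur complement of the root entry in this Gram matrix is block diagonal, with blocks $I_D-\alpha^2\mathbf1\mathbf1^\top/D\succeq0$. Give the inner vertices orthonormal vectors orthogonal to all of these, so that their covariates are independent noise.

Apply Lemma 6 with the leaves as $F$, with $\eta=\alpha K^{-r}D^{-1/2}$ and $\zeta=\alpha K^{-1/2}$. The row sums of $\Lambda$ are constant by symmetry. At most $b^h$ leaves lie at distance $2h$ from a given leaf, so
$$\sum_{v\ne u}|\Lambda_{uv}|\le\frac{\alpha^2}D\sum_{h>h_0}(b\rho^2)^h\le C\alpha^2,$$
$$M\sum_{v\ne u}\Lambda_{uv}^2\le\frac{M\alpha^4}{D^2}\sum_{h>h_0}(b\rho^4)^h\le\frac{C\alpha^4M}{D^{4r+1}}\le C\alpha^4.$$
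Also $K\eta^2\le\alpha^2$, $K\zeta^2=\alpha^2$, and
$$nMK\eta^2\zeta^2=\frac{\alpha^4nM}{K^{2r}D}\le\frac{\alpha^4M}{D^{4r+1}}\le\alpha^4.$$
For small $\alpha$ and $n\ge n_0$, the two Gaussian mixtures are therefore within total variation distance $1/8$. Their coefficients are $\pm\Delta$, where
$$\Delta\ge\tfrac12\alpha^2K^{1/2-r}D^{-1/2}\ge c\,n^{\frac1{4r}-\frac12}D^{1/2-2r}\ge c\,\epsilon_{n,M}.$$

A sign change replaces $g_u$ by $-g_u$, so each of the finitely many Gaussian laws has the form (3). Lemma 2 with $\tau=1/16$ replaces each by a mixture over $\mathcal P_T$ with the same coefficients. This proves (a).

*Part (b).* Now $\mu>1$. We label all $M$ observations, which can only reduce the minimax risk. Let $K=b^{h_1}$ be the smallest power of $b$ with $K\ge M^2$. Let $k$ be the smallest integer with $\mu^{2k}\ge K$. Then $k\ge h_1$, and $\nu=b^{k-h_1}$ satisfies $1\le\nu\rho^{2k}\le\mu^2$. The complete $b$-ary tree of depth $k$ has $p\le CM^{2/(1-2r)}$ vertices.

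Color its leaves with $K$ colors so that each subtree of height $h_1$ contains one leaf of each color. Let $f_0,\dots,f_K$ be orthonormal. Put $g_u=f_i$ for a leaf of color $i$, and
$$g_j=\alpha K^{-1/2}\sum_{i=1}^Kf_i+(1-\alpha^2)^{1/2}f_0.$$
The inner vertices again carry independent noise.

Different color classes are independent. Each class has $\nu$ leaves, and its covariance matrix has constant row sum
$$\lambda=1+\sum_{h=h_1+1}^k(b-1)b^{h-h_1-1}\rho^{2h}\le1+K^{-1}\sum_{h\le k}\mu^{2h}\le C.$$
It follows that $\lambda_{\max}(\Sigma)\le\lambda+\alpha(\nu\rho^{2k})^{1/2}\le C$.

Let $F_i$ be the sum of the covariates of color $i$, divided by $\sqrt{\nu\lambda}$. The $F_i$ are independent standard normal variables, and
$$\eta=\operatorname{cov}(\mathbb X_j,F_i)=\alpha K^{-1/2}(\nu\rho^{2k}/\lambda)^{1/2}\asymp\alpha K^{-1/2}.$$
Generate $\mathbb Y$ from $(\mathbb X_j,F)$ and independent noise as in Lemma 6, with $\Lambda=I$ and $\zeta=\alpha K^{-1/2}$. Apply the sign $\omega_i$ to the whole of color class $i$. The contrasts within classes are independent of $(\mathbb Y,\mathbb X_j,F)$, and their law does not depend on the signs. Thus $(\mathbb Y,\mathbb X_j,F)$ is sufficient.

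With $n$ replaced by $M$, all quantities in (5) are at most $C\alpha^2$, because $K\ge M^2$. Moreover $\Delta\ge c\alpha^2$. Lemmas 6 and 2 give (b), as in part (a). ∎

*Proof of Corollary 8.* The rate follows from Theorems 5 and 7(a). Solving $\epsilon_{n,M}\lesssim n^{-1/2}$ for $M$ gives the sample size condition. For $N=0$ and $r>1/2$, this condition reads $8r^2-6r-1\ge0$, that is, $r\ge(3+\sqrt{17})/8$. The classes $\mathcal P_T$ grow as $r$ decreases, so the root-$n$ rate also fails for $N=0$ and $r\le1/2$. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30. arXiv:1806.03227.

Boyle, E. A., Li, Y. I. and Pritchard, J. K. (2017). An expanded view of complex traits: from polygenic to omnigenic. *Cell*, 169.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, 50.

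Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *Conference on Learning Theory*.

Chen, K. and Zhang, Y. (2023). Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10.

Hackbusch, W. (2015). *Hierarchical Matrices: Algorithms and Analysis*. Springer.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

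Lee, A. B., Nadler, B. and Wasserman, L. (2008). Treelets: an adaptive multi-scale basis for sparse unordered data. *Annals of Applied Statistics*, 2.

Liang, F., Xue, J. and Jia, B. (2022). Markov neighborhood regression for high-dimensional inference. *Journal of the American Statistical Association*, 117.

Loh, P.-L. and Wainwright, M. J. (2013). Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Annals of Statistics*, 41.

Mossel, E., Roch, S. and Sly, A. (2013). Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. *IEEE Transactions on Information Theory*, 59.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.

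Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56.

Sesia, M., Sabatti, C. and Candès, E. J. (2019). Gene hunting with hidden Markov model knockoffs. *Biometrika*, 106.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xiong, W., Chen, Y., Long, M. and Li, Q. (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76.

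Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. *Electronic Journal of Statistics*, 12.
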